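\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\widehat{\mu}_{c,N}}
\newcommand{\mun}{\widehat{\mu}_{u,N}}
\DeclareMathOperator{\med}{med}

\title[When conditional bias reduction is dangerous]{When conditional bias reduction is dangerous:\\
a criterion for group sequential trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{conditional MLE, marginal MLE, median unbiased estimator, group sequential trial, mean absolute error, least concave majorant}

\begin{document}

\begin{abstract}
We determine, up to constant factors, all absolute error moments of the conditional MLE after a one-sided or two-sided group sequential trial, and we characterize their finiteness for all piecewise monotone stopping rules. For an arbitrary stopping rule, the same criterion decides whether any estimator can correct the conditional median bias and keep a finite mean absolute error.
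\end{abstract}

\maketitle

\section{Introduction}

Estimating a normal mean at the end of a group sequential trial is a classical problem, see e.g. \cite{BIM18a, EF90, FDL00, LTYY04, MKA14}. We use the following model.

The observations $X_1,X_2,\ldots$ are independent and normal, with unknown mean $\mu$ and known variance $\sigma^2$, and $K_m=X_1+\cdots+X_m$. Fix integers $0=n_0<n_1<\cdots<n_J$ and Borel maps $\psi_1,\ldots,\psi_J:\R\to[0,1]$ with $\psi_J=1$. The final sample size $N$ is the first $n_j$ for which
\begin{equation}
U_j\leq\psi_j(K_{n_j}),\label{eq:Rule}
\end{equation}
where the $U_j$ are uniform on $(0,1)$ and independent of each other and of the data. We call look $j$ {\em active} if $\PP[N=n_j]>0$, a property that does not depend on the mean. The symbols $\PP$ and $\E$ refer to the mean $\mu$, and $\PP_\theta$ and $\E_\theta$ to the mean $\theta$. An important special case is the two-stage design
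\begin{equation}
J=2,\quad n_1=n,\quad n_2=2n,\quad \psi_1(x)=\psi(x/n^\gamma),\quad \gamma\geq0.\label{eq:TwoStage}
\end{equation}

Three estimators of $\mu$ will be compared.

(a) The {\em marginal MLE} is the sample mean $\widehat{\mu}_N=K_N/N$. Its error is small in large trials (\cite{BIM18a}), but given $N$ it can be severely biased (\cite{FDL00}).

(b) The {\em conditional MLE} $\mc$ maximizes the likelihood given $N$, and is meant to reduce that bias (\cite{FDL00, LTYY04}). Berckmoes, Ivanova and Molenberghs \cite{BIM18b} showed that its mean absolute error is infinite in the design (\ref{eq:TwoStage}) with $\mu=0$, $\sigma=1$ and $\psi=1_{[0,\infty)}$. Stallard, Todd and Whitehead \cite{STW08} had met the same phenomenon after selection of the larger of two normal means. In the other direction, Panigrahi and Taylor \cite{PT23} bounded the mean squared error after selection by a probit rule.

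(c) The {\em conditional median unbiased estimator} $\mun$ is, for $N=n_j$ and $K_N=k$, the solution $\theta$ of $\PP_\theta[K_N\leq k\mid N=n_j]=1/2$, see \cite{AKM24, BM17}. More is known about the associated confidence intervals. For a normal variable truncated to a finite union of intervals, their expected length is infinite exactly when that set is bounded on at least one side (\cite{KL21}), and Gaussian randomization makes their length bounded (\cite{KL20}). For truncation to a half-line, all conditionally valid intervals have infinite expected length (\cite{HT25}).

These results concern particular rules: deterministic boundaries and their Gaussian smoothings. Here we identify the quantity that governs the error in general. For an active look $j$, let $H_j^-$ and $H_j^+$ be the least concave majorants of
$$x\mapsto\log\PP[N=n_j,\,K_N\leq x]\quad\text{and}\quad x\mapsto\log\PP[N=n_j,\,K_N\geq x],$$
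each on the interval where the function is finite. Their derivatives exist outside a countable set. Summing over the active looks, put, for $p>0$,
\begin{equation}
I_p=\sigma^{2p}\sum_j\E\left[\left(|(H_j^-)'(K_N)|^p+|(H_j^+)'(K_N)|^p\right)1_{\{N=n_j\}}\right]\in(0,\infty].\label{eq:Ip}
\end{equation}

We call $\psi_j$ {\em V-shaped} if, for some $x_0\in[-\infty,\infty]$, it is nonincreasing on $(-\infty,x_0)$ and nondecreasing on $(x_0,\infty)$. This covers one-sided and two-sided boundaries, randomized or not. We call $\psi_j$ {\em piecewise monotone} if $\R$ splits into finitely many intervals on which it is monotone. Our main result is the following.

\begin{thm}\label{thm:Main}
Let $J$, $\mu$, $\sigma$ and $p>0$ be arbitrary.
\begin{enumerate}
\item[(i)] For every stopping rule, $\E[|\mc-\mu|^p]\leq6\cdot2^p\,I_p$.
\item[(ii)] If all $\psi_j$ are V-shaped, then $\E[|\mc-\mu|^p]\geq c\,I_p$, where $c>0$ depends only on $p$ and $\Lambda=n_J/\min_j(n_j-n_{j-1})$.
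\item[(iii)] If all $\psi_j$ are piecewise monotone, then
$$\E[|\mc-\mu|^p]<\infty\iff I_p<\infty.$$
\item[(iv)] For every stopping rule, $\E[|\mc-\mu|^p]<\infty$ implies $I_q<\infty$ for $0<q<(p+2)/3$.
\end{enumerate}
\end{thm}

By (i) and (iv), whatever the rule, $\mc$ has a finite moment of some order above $1$ if and only if $I_p<\infty$ for some $p>1$, and it has all moments if and only if all $I_p$ are finite. The equivalence (iii) itself does not extend to all Borel rules (Example \ref{ex:Borel}).

Section \ref{sec:MAE} contains the proof, together with a sharp tail bound for which the example of \cite{BIM18b} is extremal. In Section \ref{sec:Other} we show that the danger is not peculiar to the conditional MLE: if $I_1=\infty$, then every estimator whose conditional median bias at $\theta$ is at most $(1-\varepsilon)|\theta|+C$ has infinite mean absolute error. Section \ref{sec:Examples} translates the criterion into conditions on the $\psi_j$. Section \ref{sec:Large} gives the exact rate for probit and logistic rules in (\ref{eq:TwoStage}): if $\mu=0$ and $\gamma<1/2$, then
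$$\E[|\widehat{\mu}_N|]=O\left(\frac1{\sqrt n}\right)\quad\text{and}\quad\E[|\mc|]\sim\left(\frac12-\gamma\right)\frac{\sigma\log n}{\sqrt{2\pi n}}.$$
So a finite error can still be of larger order than that of the sample mean.

\section{Mean absolute error}\label{sec:MAE}

Let $\xi$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. The marginal MLE is harmless under every rule, because
\begin{equation}
\E[|\widehat{\mu}_N-\mu|^p]\leq\sum_{j=1}^J\E[|K_{n_j}/n_j-\mu|^p]=\sigma^p\,\E[|\xi|^p]\sum_{j=1}^Jn_j^{-p/2}.\label{eq:Marginal}
\end{equation}

For the conditional estimators we split everything into {\em sides}. The lower side of an active look $j$ consists of the negative errors on $\{N=n_j\}$ and the term with $H_j^-$ in (\ref{eq:Ip}). The upper side consists of the positive errors and the term with $H_j^+$. Replacing $X_k$ by $-X_k$ and $\psi_j(x)$ by $\psi_j(-x)$ interchanges the two and preserves the hypotheses of Theorem \ref{thm:Main}. We therefore fix an active look $j$ and study its lower side.

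Put $\tau=\sigma\sqrt{n_j-n_{j-1}}$ and $M=1/(\sigma\sqrt{2\pi n_j})$. The measure $\nu=\PP[N=n_j,\,K_N\in\cdot\,]$ has density $f=\psi_jg$, where
\begin{equation}
g(x)=\frac1\tau\,\E\left[1_{\{N\geq n_j\}}\phi(W_x)\right],\qquad W_x=\frac{x-K_{n_{j-1}}-(n_j-n_{j-1})\mu}{\tau}.\label{eq:g}
\end{equation}
The function $g$ is continuous and positive. It is at most the density of $K_{n_j}$, so $f\leq g\leq M$. Let $F(x)=\nu((-\infty,x])$, and let $a\geq-\infty$ and $b\leq\infty$ be the essential infimum and supremum of $\{\psi_j>0\}$.

On $\{N=n_j\}$, the likelihood ratio of the mean $\mu-\sigma^2t$ to the mean $\mu$ is proportional to $e^{-tK_N}$. Hence, for every nonnegative statistic $Y$,
\begin{equation}
\E_{\mu-\sigma^2t}[Y\mid N=n_j]=\frac{\E[Ye^{-tK_N}1_{\{N=n_j\}}]}{\int e^{-tx}\nu(dx)}.\label{eq:Tilt}
\end{equation}
In particular, the conditional law of $K_N$ is the probability measure $\nu_t$ proportional to $e^{-tx}\nu(dx)$. Let $m(t)$ be its mean and $\med(t)$ its largest median. We have $m'(t)=-\mathrm{Var}(\nu_t)$, and $m$ is a decreasing bijection of $\R$ onto $(a,b)$, see \cite[Chapter 3]{B86}. The conditional log-likelihood has derivative $m(t)-K_N$ in $t$, so $\mc=\mu-\sigma^2m^{-1}(K_N)$. Similarly, for $a<k<b$, the map $t\mapsto\nu_t((-\infty,k])$ increases continuously and strictly from $0$ to $1$. So $\mun$ is well defined, and $\mun\leq\mu-\sigma^2t$ if and only if $K_N\leq\med(t)$. It follows that
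\begin{align}
\PP[N=n_j,\ \mc\leq\mu-\sigma^2t]&=F(m(t))=:Q(t),\label{eq:Q}\\
\PP[N=n_j,\ \mun\leq\mu-\sigma^2t]&=F(\med(t)).\label{eq:Qmed}
\end{align}
To locate $m(r)$, we use that $m(r)-x$ has the sign of $B(x,r)-A(x,r)$, where
\begin{align*}
A(x,r)&=\int_0^\infty ue^{ru}f(x-u)\,du=\int_0^\infty(1+ru)e^{ru}F(x-u)\,du,\\
B(x,r)&=\int_0^\infty ue^{-ru}f(x+u)\,du.
\end{align*}

For $t>0$, the continuous function $x\mapsto F(x)e^{-tx}$ vanishes at $\pm\infty$. Let $y(t)>a$ be its largest maximizer, and put $G(t)=F(y(t))$. With $y=y(t)$,
\begin{equation}
F(y+u)\leq G(t)e^{tu}\quad\text{for all }u\in\R.\label{eq:Key}
\end{equation}
Thus $G(t)(1-e^{-tu})\leq\int_{y-u}^yf$ for $u>0$. Dividing by $u$ and letting $u\downarrow0$ gives
\begin{equation}
tG(t)\leq\psi_j(y-)g(y)\leq M,\quad\text{where }\psi_j(y-)=\limsup_{x\uparrow y}\psi_j(x).\label{eq:Slope}
\end{equation}
In particular $G(t)\to0$, and hence $y(t)\to a$, as $t\to\infty$.

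The concave function $H=H_j^-$ is bounded below near $+\infty$, so $H'\geq0$. By (\ref{eq:Key}), the line with slope $t$ through $(y,\log F(y))$ lies above $H$ and touches it at $y$. So $H'\geq t$ to the left of $y$ and $H'\leq t$ to the right, which gives $\nu(H'>t)\leq G(t)\leq\nu(H'\geq t)$. The contributions of our side to $\E[|\mc-\mu|^p]$ and to $I_p$ are therefore, respectively,
\begin{equation}
\sigma^{2p}\int_0^\infty pt^{p-1}Q(t)\,dt\quad\text{and}\quad\sigma^{2p}\int_0^\infty pt^{p-1}G(t)\,dt.\label{eq:Sides}
\end{equation}
It remains to compare $Q$ with $G$. We begin with the estimates that hold for every rule.

\begin{lem}\label{lem:Upper}
For $t>0$, $Q(2t)\leq6G(t)$ and $F(\med(2t))\leq4G(t)$.
\end{lem}

\begin{proof}
Let $y=y(t)$. Clearly $\int e^{-2t(x-y)}\nu(dx)\geq G(t)$. For $u\geq0$, Fubini's theorem and (\ref{eq:Key}) give
$$\int_{y+u}^\infty e^{-2t(x-y)}\nu(dx)\leq2t\int_u^\infty e^{-2tv}F(y+v)\,dv\leq2G(t)e^{-tu}.$$
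So $\nu_{2t}((y+u,\infty))\leq\min(1,2e^{-tu})$. Hence $m(2t)\leq y+(1+\log2)/t$ and $\med(2t)\leq y+(\log4)/t$. Now use (\ref{eq:Key}) again, and $2e<6$.
\end{proof}

\begin{lem}\label{lem:Bounded}
For $t>0$, $tQ(t)\leq M$ and $Q(t/4)\geq t^2G(t)^3/(32M)^2$.
\end{lem}

\begin{proof}
We use the bathtub principle: if $0\leq w\leq M$ on $[0,\infty)$, $\int w=\lambda$, and $\chi\geq0$ is nondecreasing, then $\int\chi w\geq M\int_0^{\lambda/M}\chi$. At $x=m(t)$ it gives
$$M\int_0^{Q(t)/M}ue^{tu}\,du\leq A(x,t)=B(x,t)\leq\frac M{t^2}=M\int_0^{1/t}ue^{tu}\,du,$$
which proves the first claim.

For the second, put $r=t/4$ and $\varepsilon=(tG(t)/(32M))^2$. By (\ref{eq:Slope}), $\varepsilon\leq32^{-2}$. Choose $z<y(t)$ with $F(z)=\varepsilon G(t)$, and put $d=y(t)-z$. For $u\geq0$, (\ref{eq:Key}) yields
$$F(z-u)\leq G(t)\min(\varepsilon,e^{-t(d+u)})\leq\sqrt\varepsilon\,G(t)e^{-2r(d+u)}.$$
Hence $A(z,r)\leq(2/r)\sqrt\varepsilon\,G(t)e^{-2rd}=e^{-2rd}G(t)^2/(4M)$. By the bathtub principle,
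$$B(z,r)\geq e^{-rd}\int_0^duf(z+u)\,du\geq e^{-rd}\,\frac{(1-\varepsilon)^2G(t)^2}{2M}\geq A(z,r).$$
So $m(r)\geq z$, and $Q(r)\geq\varepsilon G(t)$.
\end{proof}

By (\ref{eq:Q}), the first claim of Lemma \ref{lem:Bounded} can be restated as follows.

\begin{thm}\label{thm:Tail}
For every stopping rule, every look $j$, every $r>0$ and either sign,
$$\PP[N=n_j,\ \pm(\mc-\mu)\geq r]\leq\frac{\sigma}{r\sqrt{2\pi n_j}}.$$
\end{thm}

Thus the moments of order $p<1$ are always finite. We will see after Proposition \ref{pro:Jump} that the constant is optimal.

For sharper lower bounds we must control the influence of the earlier looks, which enter through $g$. Define $D(x)\geq0$ by $\tau g(x)=\phi(D(x))$. The use of Jensen's inequality in the next proof is familiar from the theory of normal mixtures, see \cite{JZ09}.

\begin{lem}\label{lem:g}
For all $x,u\in\R$, $\tau g(x+u)\geq\phi(D(x)+|u|/\tau)$.
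\end{lem}

\begin{proof}
Let $\E^*$ be the expectation under the probability with density $1_{\{N\geq n_j\}}\phi(W_x)/(\tau g(x))$ with respect to $\PP$. By Jensen's inequality,
$$e^{(\E^*[W_x])^2/2}\leq\E^*[e^{W_x^2/2}]\leq\frac{\phi(0)}{\tau g(x)}=e^{D(x)^2/2},$$
so $|\E^*[W_x]|\leq D(x)$. With $v=u/\tau$, (\ref{eq:g}) and Jensen's inequality give
$$\frac{g(x+u)}{g(x)}=\E^*[e^{-vW_x-v^2/2}]\geq e^{-|v|D(x)-v^2/2}=\frac{\phi(D(x)+|v|)}{\phi(D(x))},$$
which is the claim.
\end{proof}

\begin{lem}\label{lem:Monotone}
Let $t>0$ and $y=y(t)$.
\begin{enumerate}
\item[(i)] Let $0<\beta\leq1$ and $k=1+2\sqrt{e/\beta}$. If $t\geq k/\tau$ and $\psi_j(y+u)\geq\beta\psi_j(y-)$ for $0<u\leq k/t$, then
\begin{equation}
G(t)\leq Q(t/k)+\phi(\tau t/(2k)).\label{eq:Converse}
\end{equation}
\item[(ii)] If $t\geq2/\tau$ and $\psi_j$ is nonincreasing on $(-\infty,y)$, then $G(t)\leq\phi(\tau t/2)$.
\end{enumerate}
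\end{lem}

\begin{proof}
Write $D=D(y)$. In both cases $\tau t\geq1$, so $G(t)\leq\phi(D)$ by (\ref{eq:Slope}).

(i) We may assume $D\leq\tau t/(2k)$, since otherwise (\ref{eq:Converse}) is immediate. Put $r=t/k$. For $0<u\leq1/r$ we have $u/\tau\leq1$ and $Du/\tau\leq1/2$, so $g(y+u)\geq g(y)/e$ by Lemma \ref{lem:g}. Together with (\ref{eq:Slope}), this gives
$$f(y+u)\geq\frac\beta e\,tG(t)=\frac{4tG(t)}{(k-1)^2}.$$
Since $\int_0^{1/r}ue^{-ru}du=(1-2/e)/r^2\geq1/(4r^2)$, we get $B(y,r)\geq tG(t)/(t-r)^2$. On the other hand, by (\ref{eq:Key}),
$$A(y,r)\leq G(t)\int_0^\infty(1+ru)e^{-(t-r)u}\,du=\frac{tG(t)}{(t-r)^2}.$$
So $m(r)\geq y$, and $Q(r)\geq G(t)$.

(ii) By monotonicity and Lemma \ref{lem:g},
$$G(t)\geq\psi_j(y-)\int_0^\infty g(y-u)\,du\geq\psi_j(y-)(1-\Phi(D)).$$
By (\ref{eq:Slope}), $\psi_j(y-)>0$ and $\tau t\leq\phi(D)/(1-\Phi(D))$. By Birnbaum's inequality \cite{B42}, this ratio is at most $(D+\sqrt{D^2+4})/2\leq D+1$. So $D\geq\tau t-1\geq\tau t/2$.
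\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
(i) Insert $Q(t)\leq6G(t/2)$ in (\ref{eq:Sides}) and sum over all sides.

(ii) Let $k=1+2\sqrt e$ and $t\geq k/\tau$, and let $x_0$ be the turning point of $\psi_j$. If $y(t)>x_0$, Lemma \ref{lem:Monotone}(i) applies with $\beta=1$. If $y(t)\leq x_0$, Lemma \ref{lem:Monotone}(ii) applies. In both cases (\ref{eq:Converse}) holds. We integrate, using $G\leq1$ for $t<k/\tau$, and sum over the at most $2J\leq2\Lambda$ sides. As $\sigma^2/\tau\leq\sigma\sqrt{\Lambda/n_J}$, we obtain
\begin{equation}
I_p\leq k^p\,\E[|\mc-\mu|^p]+C(p,\Lambda)\left(\sigma/\sqrt{n_J}\right)^p.\label{eq:Almost}
\end{equation}
To absorb the last term, choose $j$ with $\PP[N=n_j]\geq1/\Lambda$. Put $v=\sigma\sqrt{n_j}$ and $\xi=(K_{n_j}-n_j\mu)/v$. For $|t|\leq1/v$,
$$|m'(t)|=\mathrm{Var}(\nu_t)\leq\frac{v^2\,\E[\xi^2e^{|\xi|}]}{\E[e^{-|\xi|}1_{\{N=n_j\}}]}\leq C_0\Lambda^2v^2,\qquad C_0=\E[\xi^2e^{|\xi|}]\,\E[e^{|\xi|}],$$
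where the last step is the Cauchy--Schwarz inequality. With $t_0=1/(2C_0\Lambda^3v)$ we get
$$\nu([m(t_0),m(-t_0)])\leq2Mt_0C_0\Lambda^2v^2\leq\frac1{2\Lambda}.$$
So $|\mc-\mu|\geq\sigma^2t_0\geq\sigma/(2C_0\Lambda^3\sqrt{n_J})$ with probability at least $1/(2\Lambda)$. Hence the last term of (\ref{eq:Almost}) is at most $C'(p,\Lambda)\,\E[|\mc-\mu|^p]$.

(iii) The map $\psi_j$ is monotone on some interval $(a,x_1)$. If it is nondecreasing there, put $\beta=1$. Otherwise it is nonincreasing and, by the definition of $a$, not identically zero there. After decreasing $x_1$, it is then at least some $\beta>0$ on $(a,x_1)$. Since $y(t)\to a$, Lemma \ref{lem:Monotone}(i) applies in both cases for all large $t$. So the second integral in (\ref{eq:Sides}) is finite if the first one is. The converse is (i).

(iv) By Markov's inequality $Q(t)=O(t^{-p})$, so $G(t)=O(t^{-(p+2)/3})$ by Lemma \ref{lem:Bounded}. Now use (\ref{eq:Sides}) with $q$ in place of $p$.
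\end{proof}

\section{Other estimators}\label{sec:Other}

In this section the stopping rule is arbitrary, and $T$ is any real-valued, possibly randomized, estimator based on $N$ and $X_1,\ldots,X_N$. It is {\em conditionally median unbiased} if, for all $\theta$ and all active $j$, $\theta$ is a median of $T$ under $\PP_\theta[\,\cdot\mid N=n_j]$. This holds for $\mun$. We call $T$ {\em responsive} if there is an $\varepsilon>0$ such that, for all active $j$,
$$\liminf_{|\theta|\to\infty}\PP_\theta[T/\theta\geq\varepsilon\mid N=n_j]>0.$$
This is a weak requirement. A constant estimator has median bias $|\theta|+O(1)$ in absolute value, and $T$ is responsive as soon as its conditional medians lie within $(1-2\varepsilon)|\theta|+C$ of $\theta$.

It is a general principle that removing all bias is costly when no unbiased estimator exists (\cite{DS89}). The next theorem says exactly when even a partial correction has infinite cost.

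\begin{thm}\label{thm:Other}
Let $p>0$.
\begin{enumerate}
\item[(i)] Every conditionally median unbiased $T$ satisfies $\E[|T-\mu|^p]\geq2^{-p-5}I_p$, and $\E[|\mun-\mu|^p]\leq2^{p+2}I_p$.
\item[(ii)] A responsive $T$ with $\E[|T-\mu|^p]<\infty$ exists if and only if $I_p<\infty$.
\end{enumerate}
\end{thm}

The lower bounds come from testing $\mu$ against a distant alternative. Hoff and Tokdar \cite{HT25} used this idea for confidence intervals after truncation to a half-line.

\begin{proof}
Let $t>0$, and let $S\subset\{N=n_j\}$ be an event determined by $N$ and $T$, with $\PP_{\mu-\sigma^2t}[S\mid N=n_j]\geq\delta>0$. We claim that
\begin{equation}
\PP[S]\geq\delta^2G(2t)/8.\label{eq:Test}
\end{equation}
Let $y=y(2t)$. Then $\int e^{-t(x-y)}\nu(dx)\geq G(2t)$, and, for $u\geq0$, (\ref{eq:Key}) gives
$$\int_{-\infty}^{y-u}e^{-t(x-y)}\nu(dx)=e^{tu}F(y-u)+t\int_u^\infty e^{tv}F(y-v)\,dv\leq2G(2t)e^{-tu}.$$
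Splitting $S$ according to whether $K_N\leq y-u$, we obtain from (\ref{eq:Tilt}) that
$$\delta\leq2e^{-tu}+e^{tu}\,\PP[S]/G(2t).$$
The choice $e^{tu}=4/\delta$ proves (\ref{eq:Test}).

(i) Apply (\ref{eq:Test}) to $S=\{N=n_j,\,T\leq\mu-\sigma^2t\}$ with $\delta=1/2$, integrate against $\sigma^{2p}pt^{p-1}dt$, and sum over all sides. This gives the lower bound. The upper bound follows in the same way from (\ref{eq:Qmed}) and Lemma \ref{lem:Upper}.

(ii) If $I_p<\infty$, take $T=\mun$. Conversely, let $T$ be responsive. There is a $\delta>0$ such that (\ref{eq:Test}) applies to $S=\{N=n_j,\,T\leq\varepsilon(\mu-\sigma^2t)\}$ for all large $t$. Hence, for all large $t$,
$$\PP[|T-\mu|\geq\varepsilon\sigma^2t/2]\geq\delta^2G(2t)/8.$$
So, if $\E[|T-\mu|^p]<\infty$, each side makes a finite contribution to $I_p$.
\end{proof}

At a deterministic one-sided boundary, the mean bias cannot be reduced either.

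\begin{pro}\label{pro:Jump}
Suppose that, at an active look $j$, $a$ is finite and the right limit $\psi_j(a+)$ exists and is positive. Then
$$\PP[N=n_j,\ \mc\leq\mu-r]\sim\sigma^2\psi_j(a+)g(a)/r\quad\text{as }r\to\infty.$$
Moreover, every $T$ with $\E[|T-\mu|]<\infty$, for a single $\mu$, satisfies
$$\lim_{\theta\to-\infty}\frac{\E_\theta[T-\theta\mid N=n_j]}{\E_\theta[\widehat{\mu}_N-\theta\mid N=n_j]}=1.$$
\end{pro}

\begin{proof}
By dominated convergence, $\int_0^\infty u^ie^{-u}f(a+u/t)\,du\to f(a+)$ for $i=0,1$ as $t\to\infty$. The ratio of these integrals shows that $t(m(t)-a)\to1$. So $tQ(t)\to f(a+)$, which is the first claim. The case $i=0$ also gives $\int e^{-t(x-a)}\nu(dx)\sim f(a+)/t$, whereas $\E[|T|e^{-t(K_N-a)}1_{\{N=n_j\}}]\to0$. By (\ref{eq:Tilt}), $\E_\theta[T\mid N=n_j]=o(|\theta|)$ as $\theta\to-\infty$. By (\ref{eq:Marginal}), the same holds for $\widehat{\mu}_N$.
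\end{proof}

In the example of \cite{BIM18b} we have $j=1$, $a=0$ and $\psi_1(0+)g(0)=M$. That example therefore attains the bound of Theorem \ref{thm:Tail} asymptotically as $r\to\infty$.

\section{Examples}\label{sec:Examples}

The criterion can usually be read off from the behaviour of $\psi_j$ near $a$ and $b$. As before, we state the result for a lower side.

\begin{pro}\label{pro:Explicit}
Consider the contribution to $I_p$ of the lower side of an active look $j$.
\begin{enumerate}
\item[(i)] It is infinite if $a>-\infty$ and $\int_0^1\psi_j(a+x)x^{-p}dx=\infty$.
\item[(ii)] It is finite if $a>-\infty$, this integral is finite, and $\psi_j(a+2x)\leq C\psi_j(a+x)$ for some $C$ and all small $x>0$.
\item[(iii)] It is finite if $\psi_j(x)\geq\exp(-e^{C|x|})$ for some $C$ and all sufficiently negative $x$.
\end{enumerate}
\end{pro}

\begin{proof}
If $a$ is finite, then $\int_0^\infty pt^{p-1}F(a+1/t)\,dt=\int(x-a)^{-p}\nu(dx)$. Since $g$ is continuous and positive, this is finite exactly when the integral in (i) is.

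(i) By (\ref{eq:Key}) and $y(t)>a$, we have
\begin{equation}
F(a+1/t)\leq eG(t).\label{eq:Edge}
\end{equation}

(ii) Integrating the hypothesis gives $F(a+x)\leq C'F(a+x/2)$ for small $x$, with $C'>1$. For large $t$ we may take $x=y(t)-a$, and (\ref{eq:Key}) gives $1\leq C'e^{-tx/2}$. So $G(t)\leq F(a+2(\log C')/t)$.

(iii) Here $y=y(t)\to-\infty$. By Lemma \ref{lem:g}, $g(x)\geq\exp(-C''(1+x^2))$ for some $C''$. So, for a suitable $C'$ and all large $t$,
$$\exp(-e^{C'|y|})\leq\int_{y-2}^{y-1}f\leq F(y-1)\leq e^{-t},$$
by (\ref{eq:Key}). Hence $G(t)\leq\PP[K_{n_j}\leq-(\log t)/C']$, which decays faster than any power of $t$.
\end{proof}

By (iii), the final look always makes a finite contribution.

\begin{ex}[Deterministic boundaries]
Let each $\psi_j$ be the indicator of a finite union of nondegenerate intervals, and let $\mu$ and $\sigma$ be arbitrary. If the stopping region of some active look is bounded below or above, then $I_1=\infty$. So $\mc$ and all responsive estimators have infinite mean absolute error. Otherwise $\mc$ and $\mun$ have all moments. This is the counterpart for point estimators of the dichotomy in \cite{KL21}. One-sided Pocock and O'Brien--Fleming designs fall in the first case, and their two-sided versions in the second.

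The first conclusion holds for every Borel rule that has an active look with $a>-\infty$ and $\limsup_{x\downarrow0}x^{-1}\int_a^{a+x}\psi_j>0$. Indeed, by (\ref{eq:Edge}) and Lemma \ref{lem:Bounded}, neither $tG(t)$ nor $tQ(t)$ then tends to $0$, so neither of the nonincreasing functions $G$ and $Q$ is integrable.
\end{ex}

\begin{ex}[Softened boundaries]
In (\ref{eq:TwoStage}), let $\psi$ be nondecreasing and zero on $(-\infty,0]$. If $\psi(x)\asymp x^\alpha$ as $x\downarrow0$, with $\alpha\geq0$, then $\E[|\mc-\mu|^p]$ is finite if and only if $p<1+\alpha$. If $\psi(x)\asymp(\log(1/x))^{-\alpha}$, then the mean absolute error is finite if and only if $\alpha>1$.
\end{ex}

\begin{ex}[A smooth and positive rule]
There is a strictly increasing $C^\infty$ map $\psi:\R\to(0,1)$ for which, in (\ref{eq:TwoStage}), $\E[|\mc-\mu|]=\infty$ for all $n$, $\gamma$, $\mu$ and $\sigma$. To construct it, put
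$$\varepsilon_1=1/2,\qquad R_k=\exp(e^{k^3}/\varepsilon_k),\qquad\varepsilon_{k+1}=\exp(-R_k^3),$$
and choose $\psi$ with $\psi(-k)=\varepsilon_k$ and $\psi(-k-\varepsilon_{k+1})=2\varepsilon_{k+1}$ for $k\geq1$.

Consider the first look. Let $x_k=-kn^\gamma$ and $1\leq t\leq R_k$, and let $C$ denote constants independent of $k$ and $t$. We have $F(x_k)\leq C\varepsilon_{k+1}$ and $F(x)e^{-2tx}\leq\E[e^{-2tK_n}]\leq e^{CR_k^2}$. So, for $x\leq x_k$,
$$F(x)e^{-t(x-x_k)}\leq\sqrt{F(x_k)}\sqrt{F(x)e^{-2tx}}\leq C\exp(CR_k^2-R_k^3/2).$$
At $x=x_k+1/t$, the left-hand side is at least $\varepsilon_ke^{-Ck^2}/t$, which exceeds $R_k^{-2}$ for large $k$. For large $k$, therefore, $y(t)>x_k$ and $G(t)\geq\varepsilon_ke^{-Ck^2}/t$. Hence $\int_1^{R_k}G(t)\,dt\geq e^{k^3-Ck^2}\to\infty$. So $I_1=\infty$, and Theorem \ref{thm:Main}(iii) applies.
\end{ex}

\begin{ex}[An oscillating rule]\label{ex:Borel}
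The hypothesis of Theorem \ref{thm:Main}(iii) cannot be omitted. Take (\ref{eq:TwoStage}) with $n=\sigma=1$ and $\mu=0$. Put $x_k=(k!)^{-1/2}$ and $S_k=[x_k,(1+1/k)x_k]$, and let $\psi$ be the indicator of $[1,\infty)\cup\bigcup_{k\geq4}S_k$. Then $\int_0^1\psi(x)x^{-1}dx=\sum_{k\geq4}\log(1+1/k)=\infty$, so $I_1=\infty$.

Nevertheless $\E[|\mc|]<\infty$. By Proposition \ref{pro:Explicit}(iii) and Lemma \ref{lem:Upper}, only the lower side of the first look needs attention. Put $t_k=6(\log k)/x_{k-1}$. For large $k$, the interval $S_{k+1}$ alone gives $A(x_k,t_k)\geq\frac12\phi(1)x_k^2(k+1)^{-3/2}$, while
$$B(x_k,t_k)\leq\int_0^{x_k/k}u\,du+\int_{x_{k-1}/2}^\infty ue^{-t_ku}\,du\leq\frac{x_k^2}{k^2}+\frac{x_{k-1}^2}{k^3}=\frac{2x_k^2}{k^2}.$$
So $m(t_k)<x_k$ for large $k$, and then $\mc>-t_k$ on $\{N=1,\,K_1\geq x_k\}$. The claim follows because $\sum_kt_k\,\nu(S_k)\leq6\sum_kk^{-3/2}\log k<\infty$.
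\end{ex}

\section{Large samples}\label{sec:Large}

We finally let $n\to\infty$ in (\ref{eq:TwoStage}), for a class of rules containing the probit and logistic ones.

\begin{thm}\label{thm:Large}
Let $\mu=0$ and $0\leq\gamma<1/2$. Let $\psi$ be a distribution function such that $e^{-|x|^q}\leq\psi(x)\leq e^{-c|x|}$ for some $c,q>0$ and all sufficiently negative $x$. Then, as $n\to\infty$,
$$\E[|\mc|]\sim\left(\frac12-\gamma\right)\frac{\sigma\log n}{\sqrt{2\pi n}}\quad\text{and}\quad\E[|\mc|^p]\asymp n^{-1/2-\gamma(p-1)}\quad(p>1).$$
\end{thm}

\begin{proof}
Assume $q\geq2$, as we may. At both looks $\tau=\sigma\sqrt n$. Put $h=n^\gamma$, and let $n$ be so large that $h\leq\tau$. Below, $c$ and $C$ are positive constants independent of $n$ and $t$.

Lemma \ref{lem:Monotone}(ii) applies to both sides of the second look and, after reflection, to the upper side of the first look. By Lemma \ref{lem:Upper}, these three sides contribute $O(\tau^{-p})$. On the remaining side,
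$$f(x)=M\psi(x/h)e^{-x^2/(2\tau^2)},\qquad M=1/(\tau\sqrt{2\pi}).$$

We start with the upper bound. Let $t\geq1/h$, $y=y(t)$ and $z=\max(-y/h,0)$. Integrating $f$ over $[-h(z+2),-h(z+1)]$, and then using (\ref{eq:Key}) and (\ref{eq:Slope}), we get
$$Mh\,e^{-C(1+z)^q}\leq F(y-h)\leq G(t)e^{-th}\leq Mh\,e^{-th}.$$
So there is a constant $C_1\geq1$ such that $th\geq C_1$ implies $z\geq c(th)^{1/q}$, and hence
$$G(t)\leq Mh\int_{-\infty}^{-z}\psi(x)\,dx\leq CMh\,e^{-c(th)^{1/q}}.$$
We use $Q\leq1$ for $t\leq1/\tau$, Lemma \ref{lem:Bounded} for $1/\tau\leq t\leq2C_1/h$, and Lemma \ref{lem:Upper} with the last display for larger $t$. This gives
\begin{equation}
\int_0^\infty Q(t)\,dt\leq M\log(\tau/h)+O(M),\qquad\int_0^\infty pt^{p-1}Q(t)\,dt=O(Mh^{1-p})\quad(p>1).\label{eq:UpperRate}
\end{equation}

For the lower bound, let $t$ vary with $n$, along any subsequence, so that $t\tau\to\infty$ and $th\to0$. Then $f(u/t)/M\to1_{\{u>0\}}$ for $u\neq0$, and eventually $f(u/t)/M\leq\min(1,Ce^{2u})$ for all $u$. By dominated convergence,
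\begin{equation}
tm(t)=\frac{\int ue^{-u}f(u/t)\,du}{\int e^{-u}f(u/t)\,du}\to1,\qquad\frac{tQ(t)}M=\int_{-\infty}^{tm(t)}\frac{f(u/t)}M\,du\to1.\label{eq:Limit}
\end{equation}
In particular, $tQ(t)/M\to1$ uniformly for $(\log n)/\tau\leq t\leq1/(h\log n)$. With (\ref{eq:UpperRate}), we conclude that
$$\sigma^2\int_0^\infty Q(t)\,dt\sim\sigma^2M\log(\tau/h)\sim\left(\frac12-\gamma\right)\frac{\sigma\log n}{\sqrt{2\pi n}}.$$
Moreover, there is an $\varepsilon>0$ such that $tQ(t)\geq M/2$ at $t=\varepsilon/h$ for all large $n$, since otherwise a diagonal subsequence would contradict (\ref{eq:Limit}). For this $t$,
$$\E[|\mc|^p]\geq(\sigma^2t)^pQ(t)\geq cMh^{1-p}.$$
For $p>1$ this matches (\ref{eq:UpperRate}), and $\tau^{-p}=O(Mh^{1-p})$.
\end{proof}

The mean squared error of the conditional MLE is thus of exact order $n^{-1/2-\gamma}$, against $O(n^{-1})$ for the marginal MLE. By Theorems \ref{thm:Main}(i) and \ref{thm:Other}(i), no conditionally median unbiased estimator improves on the orders in Theorem \ref{thm:Large}.

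\begin{thebibliography}{LTYY04}

\bibitem[AKM24]{AKM24} Andrews, I.; Kitagawa, T.; McCloskey, A. (2024)
{\em Inference on winners.}
Quarterly Journal of Economics 139, 305--358.

\bibitem[BIM18a]{BIM18a} Berckmoes, B.; Ivanova, A.; Molenberghs, G. (2018)
{\em On the sample mean after a group sequential trial.}
Computational Statistics \& Data Analysis 125, 104--118.

\bibitem[BIM18b]{BIM18b} Berckmoes, B.; Ivanova, A.; Molenberghs, G. (2018)
{\em Conditional bias reduction can be dangerous: a key example from sequential analysis.}
arXiv:1812.06046.

\bibitem[B42]{B42} Birnbaum, Z. W. (1942)
{\em An inequality for Mill's ratio.}
Annals of Mathematical Statistics 13, 245--246.

\bibitem[BM17]{BM17} Broberg, P.; Miller, F. (2017)
{\em Conditional estimation in two-stage adaptive designs.}
Biometrics 73, 895--904.

\bibitem[B86]{B86} Brown, L. D. (1986)
{\em Fundamentals of statistical exponential families.}
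IMS Lecture Notes--Monograph Series 9.

\bibitem[DS89]{DS89} Doss, H.; Sethuraman, J. (1989)
{\em The price of bias reduction when there is no unbiased estimate.}
Annals of Statistics 17, 440--442.

\bibitem[EF90]{EF90} Emerson, S. S.; Fleming, T. R. (1990)
{\em Parameter estimation following group sequential hypothesis testing.}
Biometrika 77, 875--892.

\bibitem[FDL00]{FDL00} Fan, X. F.; DeMets, D. L.; Lan, G. (2000)
{\em Bias of point estimation following a group sequential test.}
Technical report 157, University of Wisconsin.

\bibitem[HT25]{HT25} Hoff, P.; Tokdar, S. (2025)
{\em Selective and marginal selective inference for exceptional groups.}
arXiv:2509.13538.

\bibitem[JZ09]{JZ09} Jiang, W.; Zhang, C.-H. (2009)
{\em General maximum likelihood empirical Bayes estimation of normal means.}
Annals of Statistics 37, 1647--1684.

\bibitem[KL20]{KL20} Kivaranovic, D.; Leeb, H. (2020)
{\em A (tight) upper bound for the length of confidence intervals with conditional coverage.}
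arXiv:2007.12448.

\bibitem[KL21]{KL21} Kivaranovic, D.; Leeb, H. (2021)
{\em On the length of post-model-selection confidence intervals conditional on polyhedral constraints.}
Journal of the American Statistical Association 116, 845--857.

\bibitem[LTYY04]{LTYY04} Liu, A.; Troendle, J. F.; Yu, K. F.; Yuan, V. W. (2004)
{\em Conditional maximum likelihood estimation following a group sequential test.}
Biometrical Journal 46, 760--768.

\bibitem[MKA14]{MKA14} Molenberghs, G.; Kenward, M. G.; Aerts, M.; Verbeke, G.; Tsiatis, A. A.; Davidian, M.; Rizopoulos, D. (2014)
{\em On random sample size, ignorability, ancillarity, completeness, separability, and degeneracy: sequential trials, random sample sizes, and missing data.}
Statistical Methods in Medical Research 23, 11--41.

\bibitem[PT23]{PT23} Panigrahi, S.; Taylor, J. (2023)
{\em Approximate selective inference via maximum likelihood.}
Journal of the American Statistical Association 118, 2810--2820. arXiv:1902.07884.

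\bibitem[STW08]{STW08} Stallard, N.; Todd, S.; Whitehead, J. (2008)
{\em Estimation following selection of the largest of two normal means.}
Journal of Statistical Planning and Inference 138, 1629--1638.

\end{thebibliography}
\end{document}
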